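\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Linear Optimal Transport is universal: Provable linear classification with a generic reference measure}
\author{Claude}
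\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Optimal Transport (LOT) represents a distribution by the optimal transport map from a fixed reference, so that linear classifiers can be applied to distributions. Existing guarantees of linear separability concern classes generated from a template by shifts, scalings, special shears and limited perturbations. We show that in dimension $n\geq 2$ no generative model is needed. Consider a compact class of continuous positive densities on convex domains. For a generic reference density, linear functionals of the LOT embedding approximate, uniformly on the class, every continuous functional that is invariant under shifts and homogeneous under scalings. Consequently, two such classes, together with all their shifts and scalings, are linearly separable for an open and dense set of references if and only if they are disjoint. One reference works for all H\"older classes at once. These statements fail in dimension one. The proof combines a unique continuation principle for optimal plans with a construction that evaluates polynomials inside a single transport cell.

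\medskip\noindent
Keywords: Optimal transport, linear embedding, universal approximation, classification\\
2020 Math Subject Classification: 49Q22, 68T10, 41A30
\end{abstract}

\section{Introduction}

In many classification problems each data point is a probability measure on $\RR^n$, such as an image, a cell population or a point cloud. Linear Optimal Transport (LOT) \cite{wang13}, also known as the Monge embedding \cite{merigot20}, fixes a reference measure $\sigma$ and replaces each data point by its optimal transport map,
\[
 F_\sigma:\mu\mapsto T_\sigma^\mu\in L^2(\sigma).
\]
One then trains a linear classifier in $L^2(\sigma)$. The basic question about this method is which pairs of classes it can separate.

For $n=1$, Park et al.\ \cite{park18} proved separability for classes generated from templates by a convex group of increasing maps. This was combined with the Radon transform in \cite{kolouri16}. Moosm\"uller and Cloninger \cite{mc20} treated LOT itself in every dimension. Their classes are generated from two templates by a convex set of $\eps$-perturbations of shifts and scalings, and must be separated by a distance depending on $\eps$. Khurana et al.\ \cite{khurana22} added shears aligned with the reference and the template, as well as deformations that are small compared with the distance between the templates. They also considered several references. The perturbation argument of \cite{mc20} rests on H\"older estimates for $F_\sigma$, which have since been sharpened \cite{delalande23,openai26,ruan26}.

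These separability proofs confine each embedded class to a convex or nearly convex set. The main tool is the compatibility identity $F_\sigma(h_\sharp\mu)=h\circ F_\sigma(\mu)$. Aldroubi, Li and Rohde \cite{aldroubi21} showed that for $n\geq 2$ this identity holds for all $\mu$ only when $h$ is composed of a shift and a scaling. So the method does not reach arbitrary rotations or large deformations, let alone classes without a template. Universal approximation has instead been obtained by placing a nonlinear kernel on top of a transport embedding, see \cite{bachoc22}.

We show that the failure of compatibility in higher dimensions can be exploited. For $n\geq2$ and a generic reference, the map $F_\sigma$ is already so nonlinear that, on compact classes of continuous densities, shifts and scalings account for all its linear relations.

\subsection{Main contributions}

Throughout, ``generic'' is meant in the sense of Baire category in $L^1$. A ``regular class'' is a compact family of continuous positive densities on convex domains (Definition \ref{def:regular}).

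\begin{itemize}
\item We determine what linear functionals of the embedding can express.
\begin{theorem}[Informal statement of Theorem \ref{thm:universal}]
Let $n\geq 2$. For a generic reference $\sigma$, every continuous functional on a regular class that is shift invariant and homogeneous of degree one is a uniform limit of functionals $\langle w,F_\sigma(\cdot)\rangle_\sigma$.
\end{theorem}
\item We give a necessary and sufficient condition for linear separability.
\begin{theorem}[Informal statement of Theorem \ref{thm:separation}]
Let $n\geq2$ and enlarge two regular classes by all shifts and scalings. If the resulting sets are disjoint, then their LOT embeddings are linearly separable for an open and dense set of references.
\end{theorem}
The classes may be infinite dimensional, nonconvex and arbitrarily close to each other.
\item We show that one reference, chosen without seeing the data, serves all H\"older classes. We also show that the mean of the embedding determines the entire law of a random density in a regular class, once location and scale are normalized.
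\end{itemize}

The results are qualitative. They give no bound on the margin, and they do not assert separability for a prescribed reference such as a Gaussian. Section \ref{sec:examples} shows that restrictions on the dimension, the reference and the classes are all necessary.

\section{Preliminaries: Optimal plans and their regularity}

Let $\lambda$ be the Lebesgue measure and $\PP_2(\RR^n)$ the probability measures with finite second moment, with the Wasserstein distance $W_2$. Open balls are written $\ball(x,r)$.

We fix a bounded open convex set $X\subset\RR^n$. The space of \emph{references} $\cR$ consists of the probability densities on $X$, with the complete metric of $L^1$. The proofs also use measures with atoms, so we work in the space $\PP(\overline X)$ of all probability measures on $\overline X$, with the weak topology.

\begin{theorem}[\cite{brenier91}, {\cite[Theorems 5.20 and 9.4]{villani09}}]\label{thm:brenier}
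Let $\sigma\in\PP(\overline X)$ and $\mu\in\PP_2(\RR^n)$ with $\mu\ll\lambda$. There is a unique optimal plan $\pi_\sigma^\mu$ for the quadratic cost. It equals $(\nabla\psi,\id)_\sharp\mu$ for a lower semicontinuous convex function $\psi$, and
\begin{equation}\label{eq:monotone}
 (x-\tilde x)\cdot(y-\tilde y)\geq0\qquad\text{for }(x,y),(\tilde x,\tilde y)\in\supp\pi_\sigma^\mu.
\end{equation}
The plan depends weakly continuously on $(\sigma,\mu)$. If $\sigma\ll\lambda$, then also $\pi_\sigma^\mu=(\id,T_\sigma^\mu)_\sharp\sigma$, where $T_\sigma^\mu$ is the unique gradient of a convex function that pushes $\sigma$ to $\mu$.
\end{theorem}

We call $\mu\in\PP_2(\RR^n)$ \emph{regular} if it has a density $f_\mu$ that is continuous and positive on an open convex set $\Omega_\mu$, vanishes elsewhere, and satisfies one of the following:
\begin{enumerate}
\item $\Omega_\mu$ is bounded, and $f_\mu$ and $1/f_\mu$ are bounded on it;
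\item $\Omega_\mu=\RR^n$.
\end{enumerate}

\begin{theorem}[\cite{caffarelli92}, {\cite[Theorem 1, Remark 4, Corollary 5]{cordero19}}]\label{thm:caffarelli}
If $\sigma_0\in\cR$ is bounded away from $0$ and $\infty$ and $\mu$ is regular, then $T_{\sigma_0}^\mu$ is a homeomorphism from $X$ onto $\Omega_\mu$.
\end{theorem}

\section{Linear functionals of the LOT embedding}

Let $\E$ be the group of maps $h(y)=c_hy+a$ with $c_h>0$ and $a\in\RR^n$. As in \cite{mc20}, we write $\cH\star K=\{h_\sharp\mu:h\in\cH,\ \mu\in K\}$. Denote by $b(\mu)$ the mean of $\mu$ and put $s(\mu)=\|\id-b(\mu)\|_\mu$. The \emph{standardization} $\mu^\circ$ is the element of the $\E$-orbit of $\mu$ with $b=0$ and $s=1$.

\begin{definition}\label{def:regular}
A \emph{regular class} is a nonempty $W_2$-compact set $K$ of regular measures such that $\mu_k\to\mu$ in $K$ implies $f_{\mu_k}\to f_\mu$ locally uniformly on $\Omega_\mu$.
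\end{definition}

Finite unions of regular classes are regular classes. So is $\cH\star K$, for a compact set $\cH$ of invertible affine maps.

The main examples are the \emph{H\"older classes} $K_M$, for large integers $M$. They consist of the regular measures with $\Omega_\mu\subset\ball(0,M)$ and
\[
 M^{-1}\leq f_\mu\leq M,\qquad |f_\mu(y)-f_\mu(\tilde y)|\leq M|y-\tilde y|^{1/M}\qquad\text{on }\Omega_\mu .
\]
They are regular classes by the theorems of Blaschke and Arzel\`a--Ascoli. Their union contains every H\"older density that is bounded below on a bounded convex support, which covers the Caffarelli setting of \cite{mc20}.

For $\sigma\in\PP(\overline X)$ and $w\in L^2(\sigma;\RR^n)$ put
\[
 L_{\sigma,w}(\mu)=\int w(x)\cdot y\,d\pi_\sigma^\mu(x,y).
\]
For $\sigma\in\cR$ this is $\langle w,F_\sigma(\mu)\rangle_\sigma$. We call $w$ \emph{centered} if $\int w\,d\sigma=0$. Adding a constant to $w$ only adds a linear function of $b(\mu)$ to $L_{\sigma,w}$.

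Compatibility with shifts and scalings \cite{aldroubi21,mc20} says that $\pi_\sigma^{h_\sharp\mu}=(\id\times h)_\sharp\pi_\sigma^\mu$ for $h\in\E$. Hence
\begin{equation}\label{eq:homogeneous}
 L_{\sigma,w}(h_\sharp\mu)=c_h\,L_{\sigma,w}(\mu)\qquad\text{for centered }w.
\end{equation}
We call a reference universal if this is the only constraint.

\begin{definition}
Let $K$ be a regular class. A function $\Phi\in C(K)$ is \emph{homogeneous} if $\Phi(h_\sharp\mu)=c_h\Phi(\mu)$ whenever $h\in\E$ and $\mu,h_\sharp\mu\in K$. A reference $\sigma\in\cR$ is \emph{universal for $K$} if every homogeneous $\Phi$ is a uniform limit on $K$ of functionals $\langle w,F_\sigma(\cdot)\rangle_\sigma$ with $w$ centered.
\end{definition}

\begin{lemma}\label{lem:open}
Let $\mathcal W\subset C(K)$ be open. The set of $\sigma\in\PP(\overline X)$ such that $L_{\sigma,w}\in\mathcal W$ for some centered $w$ is weakly open. In particular, its intersection with $\cR$ is open in $\cR$.
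\end{lemma}

\begin{proof}
Since $|L_{\sigma,w}(\mu)|\leq\|w\|_\sigma\|\id\|_\mu$, we may take $w$ continuous on $\overline X$. For another measure $\sigma'$ use $w'=w-\int w\,d\sigma'$. By Theorem \ref{thm:brenier} and the bound on second moments, $L_{\sigma',w'}(\mu)$ is continuous in $(\sigma',\mu)$ on the compact space $\PP(\overline X)\times K$.
\end{proof}

\section{Universality of LOT embedding space}\label{sec:main}

In this section and in the Appendix, $n\geq2$.

\subsection{Approximation of continuous functionals}

\begin{theorem}\label{thm:universal}
For every regular class $K$, the references that are universal for $K$ form a dense $G_\delta$ subset of $\cR$.
\end{theorem}

\begin{proof}
The proof occupies the Appendix and is completed in Section \ref{sec:proofs}.
\end{proof}

We outline the argument. By Lemma \ref{lem:open} and Baire's theorem, it suffices to approximate one $\Phi$ after changing a given reference on a set of small mass. We give the reference a small atom. Its mass is sent to a small convex cell, which depends on $\mu$.

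The first step makes this cell determine $\mu$ to a prescribed accuracy. It rests on a unique continuation principle that holds for generic perturbations of the reference along thin tubes (Section \ref{sec:continuation}).

The second step splits the atom into a cluster, which cuts the cell by hyperplanes. Suitable cuts store a description of the cell in the edge lengths of a tiny polygon. Further cuts evaluate polynomials in the reciprocals of these lengths. The results appear in the barycenters of the pieces, and these are linear in the optimal plan (Section \ref{sec:computing}). Finally, Lemma \ref{lem:open} allows us to smooth the atoms.

\begin{corollary}\label{cor:all}
There is a dense $G_\delta$ set of references that are universal for all H\"older classes $K_M$ simultaneously.
\end{corollary}

\begin{proof}
Intersect countably many dense $G_\delta$ sets.
\end{proof}

\begin{corollary}\label{cor:kernel}
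Let $\sigma$ be universal for $K$. Suppose that no two elements of $K$ lie in the same $\E$-orbit, as is the case for standardized measures. Then the functionals $\langle w,F_\sigma(\cdot)\rangle_\sigma$ are dense in $C(K)$, and
\[
 \mathbb P\mapsto\int_K T_\sigma^\mu\,d\mathbb P(\mu)
\]
is injective on finite signed Borel measures on $K$.
\end{corollary}

\begin{proof}
Every $\Phi\in C(K)$ is homogeneous. If the integral vanishes, then $\mathbb P$ annihilates a dense subspace of $C(K)$.
\end{proof}

Thus the \emph{linear} kernel $\langle T_\sigma^\mu,T_\sigma^\nu\rangle_\sigma$ is universal and characteristic on such a class. Moreover, the linearized barycenter \cite{merigot20,werenski24} of a random element of $K$, which is a single measure on $\RR^n$, determines its law.

\subsection{Characterization of linear separability}

\begin{theorem}\label{thm:separation}
For regular classes $\cA$ and $\cB$ the following are equivalent:
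\begin{enumerate}
\item $\E\star\cA$ and $\E\star\cB$ are disjoint.
\item For some $\sigma\in\cR$, the sets $F_\sigma(\E\star\cA)$ and $F_\sigma(\E\star\cB)$ lie strictly on opposite sides of a closed hyperplane.
\item For every $\sigma$ in an open dense subset of $\cR$ there is $w\in L^2(\sigma;\RR^n)$ with
\begin{align*}
 \langle w,F_\sigma(\mu)\rangle_\sigma&\geq s(\mu), && \mu\in\E\star\cA,\\
 \langle w,F_\sigma(\nu)\rangle_\sigma&\leq -s(\nu), && \nu\in\E\star\cB.
\end{align*}
\end{enumerate}
In that case, such a $w$ exists for every $\sigma$ that is universal for a regular class containing $\cA\cup\cB$.
\end{theorem}

\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
An open dense subset of $\cR$ contains smooth positive densities arbitrarily close to any given reference. Also, $F_\sigma$ is continuous on $\PP_2(\RR^n)$ \cite[Lemma 3.2]{mc20}. So the same hyperplane separates $W_2$-neighborhoods of $\cA$ and $\cB$, and it correctly classifies sufficiently accurate empirical measures.
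\end{remark}

For random data, compactness can be dropped.

\begin{corollary}\label{cor:bayes}
Let $\sigma$ be as in Corollary \ref{cor:all}. Let $\mathbb P$ be a Borel probability measure on $\bigcup_MK_M$, and let $\kappa$ be a Borel function on this set with values $\pm1$ that is constant on $\E$-orbits. For every $\eps>0$ there is $w$ with
\[
 \mathbb P\big(\operatorname{sign}\langle w,F_\sigma(\mu)\rangle_\sigma\neq\kappa(\mu)\big)<\eps .
\]
\end{corollary}

\begin{proof}
By inner regularity there are $M$ and compact sets $\cA\subset K_M\cap\{\kappa=1\}$ and $\cB\subset K_M\cap\{\kappa=-1\}$ with $\mathbb P(\cA\cup\cB)>1-\eps$. Apply Theorem \ref{thm:separation}. If one of the two sets is empty, approximate $\pm s$ instead.
\end{proof}

So, with one fixed reference, linear classifiers come arbitrarily close to the smallest risk of any shift and scale invariant classifier, whatever the distribution of the labeled H\"older densities.

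\section{Examples: Separable and inseparable classes}\label{sec:examples}

We first give three situations covered by Theorem \ref{thm:separation}.

\paragraph{Rotations and shears.} Let $\mu,\nu$ be regular and not affine images of each other. Let $\cH$ be any compact set of invertible affine maps, for instance the full rotation group. The theorem applies to $\cH\star\{\mu\}$ and $\cH\star\{\nu\}$.

\paragraph{Images.} Consider continuous positive densities on $[0,1]^n$. They have the same support, so no two lie in the same $\E$-orbit. Hence the theorem applies to \emph{any} two disjoint sets of such images that are compact in the uniform norm.

\paragraph{Blurred measures.} Let $\gamma$ be a centered isotropic Gaussian. Then $\{\mu*\gamma:\mu\in\PP([0,1]^n)\}$ is a regular class. If $\mu*\gamma=h_\sharp(\nu*\gamma)$ with $h\in\E$, the decay at infinity forces $c_h=1$, and then $\mu$ is a shift of $\nu$. So after blurring, one generic reference separates every pair of weakly closed sets of measures on the cube that have no shifts in common. This includes point clouds and shapes with nonconvex support.

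\medskip
The next three examples show the limits of the theorems. In each, a point of one embedded class is the midpoint of two points of the other.

\paragraph{Dimension one.} Take distinct smooth positive densities $\mu_0,\mu_1$ on $[0,1]$, and define $\mu_{1/2}$ by averaging their quantile functions. It is a third smooth positive density on $[0,1]$. For \emph{every} reference, $F_\sigma(\mu_{1/2})$ is the midpoint of $F_\sigma(\mu_0)$ and $F_\sigma(\mu_1)$.

\paragraph{A prescribed smooth reference.} Let $\sigma$ be smooth and positive on $\overline X$, let $0\neq\chi\in C_c^\infty(X)$, and put $\mu_t=(\id+t\nabla\chi)_\sharp\sigma$. For small $|t|$ these are distinct elements of some $K_M$ with the same support, and $F_\sigma(\mu_t)=\id+t\nabla\chi$. So the references of Corollary \ref{cor:all} cannot be of this kind.

\paragraph{Compactness in $W_2$ alone.} Let $\cA=\{\mu_0,\mu_1\}$ consist of the uniform measures on $[-4,4]\times[-1,1]$ and $[-1,1]\times[-4,4]$. Let $\cB$ be the compact set of laws of $(Y_0+Y_1)/2$ over all couplings $Y_i\sim\mu_i$. The ratio of the standard deviations of the two coordinates is $4$ or $1/4$ on $\cA$, and lies in $[3/5,5/3]$ on $\cB$. So the orbits are disjoint. Yet for every $\sigma$, the average of $T_\sigma^{\mu_0}$ and $T_\sigma^{\mu_1}$ is the gradient of a convex function, and therefore belongs to $F_\sigma(\cB)$.

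\section{Appendix}

We write $y=(\bar y,z)$ with $\bar y=(y_1,y')\in\RR\times\RR^{n-2}$, and call $e_n$ the vertical direction. For $n=2$, the variable $y'$ is absent and integration over it has total mass $1$.

\subsection{Stability with respect to the reference}

Let $K$ be a regular class and let $\sigma_0\in\cR$ be bounded away from $0$ and $\infty$. Write $T^\mu:X\to\Omega_\mu$ for the homeomorphism of Theorem \ref{thm:caffarelli}, and $S^\mu$ for its inverse.

\begin{lemma}\label{lem:local}
The maps $(\mu,x)\mapsto T^\mu(x)$ and $(\mu,y)\mapsto S^\mu(y)$ are continuous. Given a compact set $E\subset X$ and $\delta>0$, there is an open neighborhood $\cV$ of $\sigma_0$ in $\PP(\overline X)$ with the following property. If $\sigma\in\cV$, $\mu\in K$ and $(x,y)\in\supp\pi_\sigma^\mu$, and if $x\in E$ or $y\in T^\mu(E)$, then
\begin{equation}\label{eq:local}
 y\in\Omega_\mu\quad\text{and}\quad |x-S^\mu(y)|<\delta .
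\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_k\to\sigma_0$, $\mu_k\to\mu$ and $(x_k,y_k)\in\supp\pi_{\sigma_k}^{\mu_k}$. We claim that, for $x\in X$, we have $x_k\to x$ if and only if $y_k\to T^\mu(x)$.

Every point $(\tilde x,T^\mu(\tilde x))$ is a limit of points of these supports, so we can pass to the limit in \eqref{eq:monotone}. Suppose $x_k\to x$. If a subsequence of $y_k$ tended to infinity in a direction $e$, then $(x-\tilde x)\cdot e\geq0$ for all $\tilde x\in X$, which is impossible. Any limit point $y$ satisfies $(x-\tilde x)\cdot(y-T^\mu(\tilde x))\geq0$. Letting $\tilde x\to x$ from all directions gives $y=T^\mu(x)$. The converse follows in the same way from the continuity of $S^\mu$.

With $\sigma_k=\sigma_0$, the claim gives the joint continuity. If no $\cV$ existed, we would obtain a sequence violating \eqref{eq:local} with $x_k\to x\in E$ and $y_k\to T^\mu(x)$. By Definition \ref{def:regular}, $y_k\in\Omega_{\mu_k}$ for large $k$. Then $S^{\mu_k}(y_k)\to x$, a contradiction.
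\end{proof}

\subsection{Set-up: Cutting cells by splitting atoms}\label{sec:cuts}

\begin{definition}
A \emph{block} is a measure $\beta=f1_C\lambda$, where $C$ is compact and convex with nonempty interior, and $f$ is continuous and positive on $C$. Blocks converge if the graphs of their densities over their supports converge in the Hausdorff metric.

A \emph{cut with normal $u\neq0$ and mass $q\in(0,\beta(\RR^n))$} divides $\beta$ along the unique hyperplane $\{u\cdot y=t\}$ with $\beta(\{u\cdot y\geq t\})=q$. The part of mass $q$ is \emph{removed}, and the other part is the \emph{remainder}.

A \emph{scheme} is a finite binary tree of cuts. Its leaves are the \emph{pieces}. A \emph{chain} is a scheme in which only remainders are cut further.
\end{definition}

A scheme prescribes only normals and masses, so it can be applied to all blocks of a given mass. Its pieces are blocks and depend continuously on $\beta$. Applying a scheme commutes with the action of $\E$. In a family of blocks, all members will have the same mass.

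Fix $E$, $0<\delta<\operatorname{dist}(E,\partial X)$ and $\cV$ as in Lemma \ref{lem:local}. For an atom $x$ of $\sigma$, put $\beta_x^\mu=\pi_\sigma^\mu(\{x\}\times\cdot)$. Its support $C_x^\mu$ is the \emph{cell} of $x$. By \eqref{eq:monotone}, the cells of two atoms $x,\tilde x$ are separated by a hyperplane with normal $x-\tilde x$.

Part 2 of the next lemma adapts the observation of Carlier, Galichon and Santambrogio \cite{carlier10} that optimal transport becomes hierarchical when scales separate.

\begin{lemma}\label{lem:split}
Let $\sigma\in\cV$ have an atom $x\in\inter E$.
\begin{enumerate}
\item For $\mu\in K$, $\beta_x^\mu$ is a block and $C_x^\mu\subset T^\mu(\ball(x,\delta))$. It depends continuously on $(\sigma,\mu)$ as long as $\sigma(\{x\})$ is fixed.
\item Consider a scheme for these blocks, with pieces $P$ of mass $q_P$. There are points $x_P^k\to x$ such that
\[
 \sigma_k=\sigma-\sigma(\{x\})\delta_x+\sum_Pq_P\delta_{x_P^k}
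\]
has the following property. Whenever $\mu_k\to\mu$ in $K$, the block of $x_P^k$ in $\pi_{\sigma_k}^{\mu_k}$ converges to the piece $P$ of $\beta_x^\mu$. The points may be taken from any dense set of configurations.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The measure $\beta_x^\mu$ is the restriction of $\mu$ to the convex set $\{y:x\in\partial\psi(y)\}$. The inclusion follows from \eqref{eq:local}, and it shows that $\beta_x^\mu$ is a block.

Along a sequence $(\sigma_k,\mu_k)\to(\sigma,\mu)$, every weak limit point $\beta$ of the blocks satisfies $\delta_x\otimes\beta\leq\pi_\sigma^\mu$ and has mass $\sigma(\{x\})$. So $\beta=\beta_x^\mu$. The cells eventually lie in a fixed compact subset of $\Omega_\mu$, on which the densities converge uniformly. By Blaschke's selection theorem, weak convergence therefore implies convergence of blocks.

2. Number the levels of the tree $1,\dots,d$. Put $x_P^k=x+\sum k^{-j}u$, where the sum is over the cuts that have $P$ on their removed side, and $u$ and $j$ are the normal and level of the cut. We may perturb these points by $o(k^{-d})$, in particular so that they are not atoms of $\sigma$.

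As in part 1, weak limit points $\beta_P$ of the new blocks add up to $\beta_x^\mu$. Let $P$ be on the removed side and $\tilde P$ on the remaining side of a cut with normal $u$ at level $j$. Then $k^j(x_P^k-x_{\tilde P}^k)\to u$. So \eqref{eq:monotone} gives $u\cdot y\geq u\cdot\tilde y$ for $y\in\supp\beta_P$ and $\tilde y\in\supp\beta_{\tilde P}$. Since $\beta_P$ has mass $q_P$, induction from the root identifies the $\beta_P$ with the pieces. Convergence of blocks follows as before.
\end{proof}

\subsection{Unique continuation for generic references}\label{sec:continuation}

Assume now that $E=\overline U$ with $U$ open. Let $E_1$ be a compact set whose $\delta$-neighborhood lies in $U$, and let $x_0\in U$. For $p>0$, let $\cN$ be the set of $\sigma\in\cV$ of the form
\begin{equation}\label{eq:N}
 \sigma=\sigma_0|_{X\setminus U}+p\,\delta_{x_0}+\tau,\qquad \tau\geq0,\quad\supp\tau\subset\overline U,\quad\tau(\{x_0\})=0 .
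\end{equation}
We fix $p$ so small that $\cN$ is nonempty. As a $G_\delta$ subset of $\PP(\overline X)$, it is a Baire space.

Given $\sigma$, we say that $\mu$ and $\nu$ \emph{agree on} an open set $O$ if $\pi_\sigma^\mu=\pi_\sigma^\nu$ on $\overline X\times O$. A \emph{cylinder pair} consists of sets
\[
 O=Q\times(a,a')\ \subset\ O'=Q\times(a,a'')
\]
in some orthonormal coordinates, where $Q$ is an open ball in $\RR^{n-1}$.

\begin{lemma}\label{lem:cylinder}
For each cylinder pair, a residual set of $\sigma\in\cN$ has the following property. Suppose $\mu,\nu\in K$ satisfy
\begin{enumerate}
\item[(i)] $\overline{O'}\subset T^\mu(E_1)\cap T^\nu(E_1)$,
\item[(ii)] $\mu$ and $\nu$ agree on $O$,
\item[(iii)] $\beta_{x_0}^\mu=\beta_{x_0}^\nu$ on $O'$.
\end{enumerate}
Then $\mu$ and $\nu$ agree on $O'$.
\end{lemma}

The proof passes information downwards from cell to cell. The ordering that makes this possible is the one behind Edelsbrunner's acyclicity theorem \cite{edelsbrunner90}.

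\begin{proof}
\emph{Step 1: Reduction to one atom.}
Fix $\chi\in C_c(\overline X\times O')$ and $\eps>0$. Let $I\ni x_0$ be a finite set of atoms of $\sigma$ in $U$. Call $(\mu,\nu)$ \emph{bad for $(\sigma,I)$} if (i) and (ii) hold, $\beta_x^\mu=\beta_x^\nu$ on $O'$ for all $x\in I$, and
\[
 \Big|\int\chi\,d(\pi_\sigma^\mu-\pi_\sigma^\nu)\Big|\geq\eps .
\]
By Lemmas \ref{lem:local} and \ref{lem:split}, this is a closed condition on $(\sigma,\mu,\nu)$ when the masses of the atoms in $I$ are fixed. Hence the set of $\sigma\in\cN$ with no bad pair for $I=\{x_0\}$ is open. It suffices to show that it is dense, since countably many $\chi$ and $\eps$ then give the lemma.

Start with $\sigma\in\cN$ for which $\tau$ is finitely supported in $U$ and the atoms are in \emph{general position}. By this we mean that no three are collinear and that their heights $x\cdot e_n$ are distinct. Such $\sigma$ are dense. Under (i), \eqref{eq:local} shows that over $O'$ both plans are carried by the atoms, so the cells cover $O'$. In particular, there is no bad pair when $I$ contains all atoms.

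We now delete elements of $I$ one at a time, changing $\sigma$ arbitrarily little. We maintain three properties: the atoms are in general position; there is no bad pair; and every atom outside $I$ is higher than every atom in $I\setminus\{x_0\}$.

Let $x$ be the highest atom in $I\setminus\{x_0\}$, and put $I'=I\setminus\{x\}$. Let $Y$ be the compact set of pairs that are bad for $(\sigma,I')$. Since none of them is bad for $(\sigma,I)$,
\begin{equation}\label{eq:differ}
 \beta_x^\mu\neq\beta_x^\nu\ \text{ on }O'\qquad\text{for all }(\mu,\nu)\in Y.
\end{equation}
We will find a scheme such that the measures $\sigma_k$ of Lemma \ref{lem:split}, taken in general position, have no bad pair for $I'$ when $k$ is large. For large $k$ they lie in $\cN$, and the new atoms are higher than those in $I'\setminus\{x_0\}$. So this completes the induction.

\medskip
\emph{Step 2: What the lower cells detect.}
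Write $C^\mu=C_x^\mu$. Let $D^\mu\subset\RR^{n-1}$ be the projection of $\inter C^\mu\cap O'$, and define
\[
 \gamma^\mu(\bar y)=\min\{z\geq a:(\bar y,z)\in C^\mu\},\qquad\bar y\in D^\mu .
\]
This function is convex on an open set, hence continuous. Given a scheme, denote the supports of its pieces by $P^\mu$. We say that $(\mu,\nu)$ is \emph{matched} if, for every piece $P$ and almost every $\bar y\in D^\mu$,
\begin{equation}\label{eq:matched}
 (\bar y,\gamma^\mu(\bar y))\in P^\mu\quad\Longrightarrow\quad(\bar y,\gamma^\mu(\bar y))\in P^\nu ,
\end{equation}
and the same holds with $\mu$ and $\nu$ exchanged.

Consider a scheme with no vertical normal. Suppose that, along a subsequence, $(\mu_k,\nu_k)$ is bad for $(\sigma_k,I')$ and converges to $(\mu,\nu)$. Then $(\mu,\nu)\in Y$. We claim that it is matched. Let $y^*=(\bar y,\gamma^\mu(\bar y))\in P^\mu$.

Suppose first that $\gamma^\mu(\bar y)=a$. For almost every such $\bar y$, the point $y^*$ lies on no cutting hyperplane, so the points just above it lie in $P^\mu\cap O$. By (ii), the blocks of $x_P^k$ for $\mu_k$ and $\nu_k$ coincide on $O$. In the limit, $P^\mu\cap O=P^\nu\cap O$. Thus $y^*\in P^\nu$.

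Suppose now that $\gamma^\mu(\bar y)>a$, so that $y^*\in O'\cap\partial C^\mu$. Within $O'$, the boundaries of all cells and pieces for $\mu$ lie in finitely many hyperplanes. For almost every $\bar y$, exactly one of them contains $y^*$, and it contains no vertical line. It divides a small ball around $y^*$ in $O'$ into an upper half in $P^\mu$ and a lower half in the cell of another atom $\tilde x$. By \eqref{eq:monotone}, $\tilde x$ is lower than $x$. Hence $\tilde x\in I'$.

All cells converge in the Hausdorff metric. So for large $k$, a smaller concentric ball is covered by the cells of $x_P^k$ and $\tilde x$ for $\mu_k$. They divide it along an $(n-1)$-dimensional disc $\Delta_k$ with normal $x_P^k-\tilde x$, and $\operatorname{dist}(y^*,\Delta_k)\to0$.

Since $\tilde x\in I'$, the disc $\Delta_k$ also lies in the boundary of the cell of $\tilde x$ for $\nu_k$. It is therefore covered by the other cells for $\nu_k$. The cell of an atom $\hat x\neq\tilde x$ can contain a part of $\Delta_k$ of positive area only if $\hat x-\tilde x$ is normal to $\Delta_k$. By general position, this forces $\hat x=x_P^k$. Thus $\Delta_k$ lies in the cell of $x_P^k$ for $\nu_k$, and in the limit $y^*\in P^\nu$. This proves the claim.

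It remains to find a scheme with no vertical normal for which no pair in $Y$ is matched.

\medskip
\emph{Step 3: Construction of the schemes.}
The blocks $\beta_x^\mu$, $\mu\in K$, form a compact family. Say they are supported in $\{|z|\leq z_*\}$. Fix an integer $N$.

Using sufficiently many cuts with normal $e_1$, then $e_2$, and so on up to $e_{n-1}$, divide the blocks into \emph{columns} whose projections to $\RR^{n-1}$ have diameter at most $1/N$ for all $\mu$. A column is the part of the block above a possibly unbounded box $R_1\times R'$, with $R'\subset\RR^{n-2}$. The columns have fixed masses and bounded densities, so $|R'|\geq\omega$ for some $\omega=\omega_N\in(0,1]$.

Using the normal $e_1$, cut every column into $J\geq N^2/\omega$ \emph{subcolumns} of equal mass. Cut the $j$th subcolumn once more, with normal $e_1-\alpha e_n$ and mass $\alpha j\omega/N$. Here $\alpha=\alpha_N>0$ is so small that these masses are admissible and that every subcolumn has width greater than $2\alpha z_*$ in the direction $e_1$.

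\medskip
\emph{Step 4: One of these schemes works.}
Suppose that for every $N$ some pair $(\mu_N,\nu_N)\in Y$ is matched. Along a subsequence, these pairs converge to some $(\mu,\nu)\in Y$. Take $(\bar y,t)\in\inter C^\mu\cap O'$ such that $\bar y$ is not on the boundary of the projection of $C^\nu$. Put
\[
 A_\mu(t')=\int(t'-z)_+\,(f_\mu1_{C^\mu})(\bar y,z)\,dz,
\]
and define $A_\nu$ likewise. We show that $A_\mu(t)=A_\nu(t)$.

For large $N$, a fixed neighborhood of $(\bar y,t)$ lies in $C^{\mu_N}\cap O'$. Choose a column for $\mu_N$ above $\bar y$. Its box $R_1\times R'$ is compact, lies in $D^{\mu_N}$, and shrinks to $\bar y$. Let $[s_{j-1},s_j]\times R'$ be the boxes of its subcolumns, and define the wedges
\[
 W_j(t')=\{y:\ y'\in R',\ s_{j-1}\leq y_1\leq s_j,\ y_1-\alpha z\geq s_j-\alpha t'\}.
\]
On vertical lines through the box, the density of $\beta_x^{\mu_N}$ converges in $L^1(dz)$ to $(f_\mu1_{C^\mu})(\bar y,\cdot)$, uniformly over the lines. Substituting $y_1=s_j-\alpha r$ gives
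\begin{equation}\label{eq:wedge}
 \beta_x^{\mu_N}(W_j(t'))=\alpha|R'|\,\big(A_\mu(t')+o(1)\big),
\end{equation}
uniformly in $j$ and $|t'|\leq z_*$. By the choice of $\bar y$, the same formula holds for $\nu_N$ and $A_\nu$, with the same wedges.

The numbers $j\omega/(N|R'|)$ are $1/N$-dense in $[0,N]$, and $A_\mu$ is strictly increasing near $t$. So we can choose $j=j_N$ such that the piece removed from the $j$th subcolumn for $\mu_N$ is cut out by $W_j(t_N)$, with $t_N\to t$.

We claim that the same wedge cuts out the corresponding piece for $\nu_N$. By \eqref{eq:matched}, the intersection of each subcolumn box for $\mu_N$ with $D^{\mu_N}$ lies in the corresponding box for $\nu_N$. Both families of boxes tile $\RR^{n-1}$. Since $R=[s_{j-1},s_j]\times R'$ is a compact subset of $D^{\mu_N}$, it must equal the corresponding box for $\nu_N$.

On $R$, the continuous function $y_1-\alpha\gamma^{\mu_N}$ is greater than $s_j-\alpha t_N$ at $y_1=s_j$, and smaller at $y_1=s_{j-1}$. If the tilted cut for $\nu_N$ were at another level, this function would lie strictly between the two levels on a nonempty open subset of $R$. That contradicts \eqref{eq:matched} and proves the claim.

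The two pieces have the same mass, so \eqref{eq:wedge} yields $A_\mu(t)=A_\nu(t)$. Differentiating twice in $t$, we find that the densities of $\beta_x^\mu$ and $\beta_x^\nu$ coincide almost everywhere on $C^\mu\cap O'$. By symmetry they coincide on $C^\nu\cap O'$. This contradicts \eqref{eq:differ}.
\end{proof}

We use this lemma to concentrate the information about $\mu$ in part of one cell. A \emph{tower} in a block with support $C$ is its restriction to $R\times[t,\infty)$, where $R\subset\RR^{n-1}$ is a compact axis-parallel box with nonempty interior and $R\times\{t\}\subset\inter C$. We call $R\times\{t\}$ its \emph{floor}.

\begin{theorem}\label{thm:gather}
Let $\Phi\in C(K)$ be homogeneous and let $\eps>0$. One can choose $U$, $x_0$, $\delta$, $\cV$, $p$ and $\sigma\in\cN$, with $\sigma_0(U)<\eps$, such that the following holds. If $\mu,\nu\in K$, $h\in\E$, and the blocks $\beta_{x_0}^\mu$ and $h_\sharp\beta_{x_0}^\nu$ have a common tower, then
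\[
 |\Phi(\mu)-c_h\Phi(\nu)|<\eps .
\]
\end{theorem}

\begin{proof}
\emph{Choice of the parameters.}
Fix a closed ball $B_0\subset X$ with center $x_0$. Let $\cH$ be the set of $h\in\E$ such that
\[
 T^\mu(x)=h(T^\nu(\tilde x)),\qquad f_\mu(T^\mu(x))=c_h^{-n}f_\nu(T^\nu(\tilde x))
\]
for some $\mu,\nu\in K$ and $x,\tilde x\in B_0$. It is compact and contains the identity. We apply the preceding lemmas to the regular class $K'=\cH\star K$.

The set
\[
 Z=\{(\mu,h_\sharp\nu):\ \mu,\nu\in K,\ h\in\cH,\ |\Phi(\mu)-c_h\Phi(\nu)|\geq\eps\}
\]
is compact. It avoids the diagonal because $\Phi$ is homogeneous. So there are a finite nonempty set $\Xi\subset X\setminus\{x_0\}$ and $\rho>0$ with
\begin{equation}\label{eq:test}
 \max_{x\in\Xi}|T^\mu(x)-T^{\tilde\nu}(x)|>\rho\qquad\text{for }(\mu,\tilde\nu)\in Z .
\end{equation}
Let $\Gamma$ be the union of the segments from $x_0$ to the points of $\Xi$, and let $\Gamma_r$ be its open $r$-neighborhood. As $n\geq2$, we can choose $r$ with $\overline{\Gamma_{4r}}\subset X$ and $\sigma_0(\Gamma_{3r})<\eps$. Put $U=\Gamma_{3r}$ and $E_1=\overline{\Gamma_{2r}}$.

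By Lemma \ref{lem:local} and compactness, there is $d>0$ such that $\ball(T^\mu(x_0),3d)\subset T^\mu(\Gamma_r)$ for all $\mu\in K'$. Choose $\delta<r/3$ so small that $B_1=\overline{\ball(x_0,3\delta)}$ lies in $B_0\setminus\Xi$ and, for all $\mu\in K'$,
\begin{equation}\label{eq:delta}
 \operatorname{diam}T^\mu(B_1)<d,\qquad |T^\mu(x)-T^\mu(\tilde x)|\leq\rho\quad\text{if }x\in\Xi,\ |x-\tilde x|\leq2\delta .
\end{equation}
Choose $\cV$ and $p$ accordingly. Take $\sigma\in\cN$ satisfying Lemma \ref{lem:cylinder} for all cylinder pairs with rational parameters, in a countable dense set of frames that includes the standard one.

\medskip
\emph{Start of the continuation.}
Let $\mu,\nu,h$ be as in the statement, and put $\tilde\nu=h_\sharp\nu$. An interior point $y$ of the common tower lies in $T^\mu(B_0)$, and $h^{-1}(y)\in T^\nu(B_0)$. Also $f_\mu(y)=f_{\tilde\nu}(y)$. Hence $h\in\cH$ and $\tilde\nu\in K'$.

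The set $W=T^\mu(\Gamma_r\setminus B_1)$ is open and connected. Let $W_0$ be the open set of points of $W$ near which $\mu$ and $\tilde\nu$ agree.

Take a thin vertical cylinder pair from our family, with $\overline O$ in the interior of the tower and with $O'$ of length between $d$ and $3d/2$. Condition (i) holds by the choice of $d$ and \eqref{eq:delta}. Conditions (ii) and (iii) hold because the tower is common. So $\mu$ and $\tilde\nu$ agree on $O'$. This cylinder lies in $T^\mu(\Gamma_r)$ and is too long to fit in $T^\mu(B_1)$. Thus $W_0\neq\emptyset$.

\medskip
\emph{Propagation.}
Let $y\in W\cap\overline{W_0}$. Some point $(x,y)$ lies in the supports of both plans. By \eqref{eq:local} for $\mu$, we have $x\in U$. Applying \eqref{eq:local} also to $\tilde\nu$, we get $y\in\Omega_{\tilde\nu}$ and
\begin{equation}\label{eq:close}
 |S^\mu(y)-S^{\tilde\nu}(y)|<2\delta .
\end{equation}
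So both $S^\mu(y)$ and $S^{\tilde\nu}(y)$ lie in $\Gamma_{2r}\setminus\overline{\ball(x_0,\delta)}$. A small ball around $y$ therefore lies in $T^\mu(E_1)\cap T^{\tilde\nu}(E_1)$ and misses both cells of $x_0$. Inside it there is a cylinder pair from our family with $O\subset W_0$ and $y\in O'$. Lemma \ref{lem:cylinder} gives $y\in W_0$.

By connectedness, $W_0=W$. Thus \eqref{eq:close} holds at $y=T^\mu(x)$ for every $x\in\Xi$. Then \eqref{eq:delta} gives $|T^\mu(x)-T^{\tilde\nu}(x)|\leq\rho$ on $\Xi$. By \eqref{eq:test}, $(\mu,\tilde\nu)\notin Z$, which proves the theorem.
\end{proof}

\subsection{Computing inside a single cell}\label{sec:computing}

This section concerns only blocks and cuts. We first cut out a tower, then describe it by finitely many numbers, and finally compute a function of these numbers.

\begin{lemma}\label{lem:tower}
For every compact family of blocks there is a scheme with a designated piece that is a tower in each member of the family.
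\end{lemma}

\begin{proof}
For $i=1,\dots,n-1$ in turn, use two cuts with normal $e_i$ to keep the middle fraction $\eta$ of the current mass. Then keep the upper half in the direction $e_n$. The result is the restriction of the block to some set $R\times[t,\infty)$.

Let $\eta_k\to0$ and $\beta_k\to\beta$. Define $y_i^*$ recursively as the median of $y_i$ on the section of $\beta$ at $(y_1^*,\dots,y_{i-1}^*)$. Each of these sections meets the interior of $\supp\beta$, so nearby sections of $\beta_k$ converge to it. By induction, $R\times\{t\}$ shrinks to $y^*$, which is an interior point of $\supp\beta$. So we obtain a tower in $\beta_k$ for large $k$. By compactness, one small $\eta$ works for the whole family.
\end{proof}

These towers form a compact family, and their supports contain $R\times[t,t+d]$ for a fixed $d>0$. We include this last property whenever we speak of a compact family of towers.

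Translate a tower so that $t=0$ and $R=[0,r_1]\times R'$, where $R'=\prod_{i=2}^{n-1}[0,r_i]$. Its \emph{corner density} is
\[
 g=\int_{R'}f(0,y',0)\,dy'.
\]
Scaling by $c$ multiplies $g$ by $c^{-2}$. Scaling by $\sqrt g$ therefore produces a tower with $g=1$, which we call \emph{normalized}.

A \emph{scan} for a compact family of normalized towers is a chain with no vertical normal whose removed pieces stay a fixed positive distance from $\{y_1=0\}$. Its \emph{record} is the vector $G$, where $G_i$ is the integral of $f(\cdot,0)$ over the part of the floor that remains after the $i$th cut. The $G_i$ are positive and depend continuously on the tower.

\begin{lemma}\label{lem:scan}
Let $Z$ be a compact set of pairs of distinct members of a compact family of normalized towers. There is a scan for the family with $G(\beta)\neq G(\tilde\beta)$ for all $(\beta,\tilde\beta)\in Z$.
\end{lemma}

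\begin{proof}
Write $v=(y',z)$, and let $q_0$ be the mass of the towers. For $0<q<q_0$, define $s(q)$ by $\beta(\{y_1\leq s(q)\})=q$. Fix a dense sequence in $(0,\infty)^{n-1}\times(0,\infty)$. Given $N$, let $(\xi_j,\kappa_j)$, $1\leq j\leq N^2$, run periodically through its first $N$ terms. Put $q_j=q_0(1-j/(N^2+2))$.

Round $j$ of the $N$th scan consists of two cuts. The first has normal $e_1$ and leaves mass $q_j$. The second has normal $(1,-\alpha\xi_j)$ and mass $\alpha\kappa_j$. Applied to $\{y_1\leq s(q_j)\}$, the second cut removes a wedge
\[
 s(q_j)-\alpha(c_j-\xi_j\cdot v)\leq y_1\leq s(q_j).
\]
The masses of the sections $\{y_1=\mathrm{const}\}$ are bounded below, so $c_j$ stays bounded as $\alpha\to0$, uniformly over the family. Choose $\alpha=\alpha_N\leq1/N$ so small that each wedge lies in $\{y_1>s(q_{j+1})\}$. The first cut of the next round then leaves exactly $\{y_1\leq s(q_{j+1})\}$, and the chain is a scan.

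Suppose that for every $N$ some pair in $Z$ has equal records. Pass to a limit $(\beta,\tilde\beta)\in Z$. Fix $q$, let $\varphi(v)$ be the density of $\beta$ on the section $\{y_1=s(q)\}$, and write $\xi=(\xi',\zeta)$. Put
\[
 A(\xi,c)=\int(c-\xi\cdot v)_+\varphi(v)\,dv,\qquad
 B(\xi',c)=\int(c-\xi'\cdot y')_+\varphi(y',0)\,dy'.
\]
Define $\tilde\varphi,\tilde A,\tilde B$ from $\tilde\beta$ in the same way. As functions of $c$, the maps $A,B,\tilde A,\tilde B$ are increasing homeomorphisms of $[0,\infty)$.

Given $(\xi,\kappa)$, choose rounds $j_N$ along which $(q_j,\xi_j,\kappa_j)\to(q,\xi,\kappa)$. The mass of the wedge with parameter $c$, divided by $\alpha$, converges locally uniformly to $A(\xi,c)$. So $c_{j_N}$ converges to the solution $c$ of $A(\xi,c)=\kappa$. The difference of the two record entries of that round, divided by $\alpha$, converges to $B(\xi',c)$. Since the records are equal and all four functions are bijections,
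\begin{equation}\label{eq:AB}
 A(\xi,c)=\tilde A(\xi,\tilde c)\quad\Longleftrightarrow\quad B(\xi',c)=\tilde B(\xi',\tilde c).
\end{equation}

The right side does not involve $\zeta$. As $\zeta\to\infty$,
\[
 \zeta A(\xi,c)\to H(c):=\tfrac12\int(c-\xi'\cdot y')_+^2\,\varphi(y',0)\,dy',\qquad H'=B(\xi',\cdot).
\]
Hence $H'(c)=\tilde H'(\tilde c)$ implies $H(c)=\tilde H(\tilde c)$. So $H^{-1}$ and $\tilde H^{-1}$ have the same derivative on $(0,\infty)$, and both vanish at $0$. Therefore $B=\tilde B$, and \eqref{eq:AB} gives $A=\tilde A$.

Now $\int_0^\infty e^{-c}A(\xi,c)\,dc=\int e^{-\xi\cdot v}\varphi(v)\,dv$. Uniqueness of the Laplace transform gives $\varphi=\tilde\varphi$ for every $q$. Finally, $s(0+)=0$ and $s'(q)=1/\int\varphi$, so the sections are at the same positions. Thus $\beta=\tilde\beta$, a contradiction.
\end{proof}

The computation will imitate the following simple device.

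\begin{definition}\label{def:program}
A \emph{program} acts on a state $\ell\in(0,\infty)^m$. It is a finite sequence of two kinds of instructions:
\begin{enumerate}
\item a \emph{move} $(i,a)$, with $1\leq i<m$ and $a>0$, which replaces $\ell_{i+1}$ by $\ell_{i+1}-a/\ell_i$;
\item a \emph{reading}, which returns the current value of $1/\ell_m$.
\end{enumerate}
It is \emph{valid} on a set of initial states if all entries stay positive. An \emph{output} is a fixed linear combination of its readings, regarded as a function of the initial state.
\end{definition}

Lemma \ref{lem:program} below shows that outputs are dense in the continuous functions on any compact set of states with $\ell_1$ constant. We write $b_P(\beta)$ for the barycenter of the piece $P$ of $\beta$.

\begin{lemma}\label{lem:compute}
Consider a scan with record $G$ for a compact family of normalized towers. Let $\Psi$ be a continuous function on the set of records, and let $\eps>0$. There are a chain and vectors $a_P\in\RR^n$ with $\sum_Pa_P=0$ such that
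\[
 \Big|\sum_Pa_P\cdot b_P(\beta)-\Psi(G(\beta))\Big|<\eps
\]
for all $\beta$ in the family.
\end{lemma}

\begin{proof}
Let the scan have $m-1$ cuts, and fix $\Lambda>\max_{i,\beta}1/G_i(\beta)$. Associate to $\beta$ the state
\begin{equation}\label{eq:state}
 \ell_1=\Lambda,\qquad\ell_i=\Lambda-1/G_{i-1}(\beta),\quad 2\leq i\leq m .
\end{equation}
By Lemma \ref{lem:program}, some valid program has an output within $\eps/2$ of $\Psi(G)$. We imitate this program by cuts depending on a parameter $\eta\to0$. The number of cuts is fixed, and all error terms are uniform in $\beta$.

Project to the $(y_1,z)$-plane. Near the origin, the tower projects to the quadrant $y_1,z\geq0$, with a density that is $1+o(1)$ within distance $O(\eta)$. Fix angles $0=\vartheta_0<\vartheta_1<\dots<\vartheta_m<\pi/2$, and put
\[
 u_i=-\cos\vartheta_i\,e_1-\sin\vartheta_i\,e_n .
\]
By \emph{edge $i$} we mean the edge of the projected remainder with outer normal $u_i$. Thus edge $0$ lies on the wall $\{y_1=0\}$.

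\medskip
\emph{Storing the state.} For $i=1,\dots,m$ perform the following steps.
\begin{enumerate}
\item Cut with normal $u_i$ and mass $k_i\eta^{2i}$. This removes a triangle with fixed angles at the vertex between edge $i-1$ and the floor. Choose the constant $k_i$ so that the new edge $i$ has length $(\Lambda+o(1))\eta^i$. Edge $i-1$ loses only $O(\eta^i)$.
\item If $i\geq2$, perform cut $i-1$ of the scan. By continuity of cuts, the removed piece is within $o(1)$ of its position in the original scan. In particular, it stays away from the corner.
\item If $i\geq2$, cut with normal $-e_n$ and mass $\eta^i\cos\vartheta_i$. Horizontal sections of the remainder at height $o(1)$ have mass $G_{i-1}+o(1)$. So the floor rises by $(1/G_{i-1}+o(1))\eta^i\cos\vartheta_i$, and edge $i$ is shortened by $(1/G_{i-1}+o(1))\eta^i$.
\end{enumerate}
At the end, edge $i$ has length $(\ell_i+o(1))\eta^i$ for $1\leq i\leq m$, with $\ell$ as in \eqref{eq:state}. We maintain this relation between the edges and the state while the program runs.

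\medskip
\emph{A move $(i,a)$.} Let $\theta=\sin(\vartheta_{i+1}-\vartheta_i)$. Cut with normal $u_i$ and mass $a\theta\eta^{2i+1}$. This moves edge $i$ inwards by $(a\theta/\ell_i+o(1))\eta^{i+1}$. It shortens edge $i+1$ by $(a/\ell_i+o(1))\eta^{i+1}$, and that edge survives because the program is valid. Edges $i$ and $i-1$ change by $O(\eta^{i+1})$, which is negligible at their scales.

\medskip
\emph{A reading.} Cut twice with normal $u_m$ and mass $\eta^{2m+1}$, removing pieces $P$ and $P'$. They project to adjacent trapezoids of length $(\ell_m+o(1))\eta^m$ and thickness $(1/\ell_m+o(1))\eta^{m+1}$. The state is unaffected, and
\[
 \eta^{-m-1}\,u_m\cdot(b_P-b_{P'})=1/\ell_m+o(1).
\]

Combine these differences with the coefficients of the output, and take $\eta$ small.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
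For homogeneous $\Phi$ and $\eps>0$, let $\mathcal O(\Phi,\eps)$ be the set of $\sigma\in\PP(\overline X)$ such that $\max_K|L_{\sigma,w}-\Phi|<\eps$ for some centered $w$. It is open by Lemma \ref{lem:open}. Since $C(K)$ is separable, the universal references are a countable intersection of sets $\mathcal O(\Phi,\eps)\cap\cR$. By Baire's theorem, it remains to show that these sets are dense.

Densities $\sigma_0$ bounded away from $0$ and $\infty$ are dense in $\cR$. So it suffices to find, for each such $\sigma_0$ and each $\eps$, an element of $\mathcal O(\Phi,2\eps)\cap\cR$ within $2\eps$ of $\sigma_0$.

Take $U$, $x_0$ and $\sigma$ from Theorem \ref{thm:gather}. Apply Lemma \ref{lem:tower} to the blocks $\beta_{x_0}^\mu$, $\mu\in K$. This gives towers $\beta^\mu$, with corner densities $g(\mu)$ and normalizations $\hat\beta^\mu$, all continuous in $\mu$. Put $\Theta=\sqrt g\,\Phi$.

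If $\hat\beta^\mu=\hat\beta^\nu$, then $\beta^\mu=h_\sharp\beta^\nu$ with $c_h=\sqrt{g(\nu)/g(\mu)}$. Theorem \ref{thm:gather} then gives
\begin{equation}\label{eq:theta}
 |\Theta(\mu)-\Theta(\nu)|<\eps\sqrt{g(\mu)} .
\end{equation}
So the compact set of pairs violating \eqref{eq:theta} yields pairs of distinct normalized towers. By Lemma \ref{lem:scan} and compactness, there are a scan and $\rho>0$ such that \eqref{eq:theta} holds whenever $|G(\hat\beta^\mu)-G(\hat\beta^\nu)|<\rho$.

Cover the set of records by finitely many balls $\ball(G(\hat\beta^{\nu_i}),\rho)$, and take a subordinate partition of unity $\chi_i$. Then $\Psi=\sum_i\Theta(\nu_i)\chi_i$ satisfies
\[
 |\Theta(\mu)-\Psi(G(\hat\beta^\mu))|<\eps\sqrt{g(\mu)},\qquad\mu\in K .
\]
Apply Lemma \ref{lem:compute} to $\Psi$ with accuracy $\eps\min_K\sqrt g$. Schemes commute with $\E$ and $\sum a_P=0$, so
\[
 \sum_Pa_P\cdot b_P(\beta^\mu)=g(\mu)^{-1/2}\sum_Pa_P\cdot b_P(\hat\beta^\mu).
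\]
It follows that
\[
 \max_{\mu\in K}\Big|\sum_Pa_P\cdot b_P(\beta^\mu)-\Phi(\mu)\Big|<2\eps .
\]

The scheme of Lemma \ref{lem:tower}, followed by this chain, is a scheme for the blocks of $x_0$. Split $x_0$ accordingly, as in Lemma \ref{lem:split}. Define $w_k(x_P^k)=a_P/q_P$ for the pieces of the chain, and $w_k=0$ elsewhere. Then $w_k$ is centered, and $L_{\sigma_k,w_k}(\mu)\to\sum_Pa_P\cdot b_P(\beta^\mu)$ uniformly on $K$. Thus $\sigma_k\in\mathcal O(\Phi,2\eps)$ for some $k$.

This measure is the sum of $\sigma_0|_{X\setminus U}$ and a measure on $\overline U$ of mass $\sigma_0(U)<\eps$. Approximate the second part weakly by densities on $U$ of the same mass. Since $\mathcal O(\Phi,2\eps)$ is weakly open, we obtain an element of $\mathcal O(\Phi,2\eps)\cap\cR$ within $2\eps$ of $\sigma_0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
Clearly 3 implies 2, and 2 implies 1. Assume 1. Let $\mathcal O$ be the set of $\sigma\in\cR$ for which some centered $w$ has $L_{\sigma,w}>s$ on $\cA$ and $L_{\sigma,w}<-s$ on $\cB$. By \eqref{eq:homogeneous}, these inequalities extend to the orbits. By Lemma \ref{lem:open}, $\mathcal O$ is open.

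Let $K\supset\cA\cup\cB$ be a regular class. The standardizations of $\cA$ and $\cB$ are disjoint compact sets. So there is a continuous function $\chi$ on $\PP_2(\RR^n)$ equal to $2$ on the first and $-2$ on the second. The function $\Phi(\mu)=s(\mu)\chi(\mu^\circ)$ is homogeneous on $K$. Approximating it with error less than $\min_Ks$ shows that $\mathcal O$ contains every reference that is universal for $K$. By Theorem \ref{thm:universal}, $\mathcal O$ is dense.
\end{proof}

\subsection{An approximation result for programs}

It remains to prove the fact about Definition \ref{def:program} used above. The idea of placing many small experiments in one input is familiar from the theory of universal inputs in control, see \cite{sontag08}.

\begin{lemma}\label{lem:program}
Let $\mathcal L\subset(0,\infty)^m$ be compact, with $\ell_1$ constant on $\mathcal L$. The outputs of programs valid on $\mathcal L$ are dense in $C(\mathcal L)$.
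\end{lemma}

\begin{proof}
The \emph{size} of a program is the sum of the parameters $a$ of its moves. On a given compact set, programs of sufficiently small size are valid and change the state uniformly little.

Let $\mathcal S$ be the set of continuous functions on $(0,\infty)^m$ that, on every compact set, are uniform limits of outputs of programs whose sizes tend to $0$. It contains $1/\ell_m$.

The set $\mathcal S$ is a vector space. To approximate a sum, run a program for the first summand. Then run one that approximates the second summand on a compact neighborhood of the given set. The first program changes the state arbitrarily little, so its effect on the second output tends to $0$.

If $\Psi\in\mathcal S$ is smooth, then
\[
 D_i\Psi=-\ell_i^{-1}\,\partial_{i+1}\Psi\in\mathcal S,\qquad 1\leq i<m .
\]
Indeed, run a program for $\Psi$, then the move $(i,a)$, and then a program for $\Psi$ again. Subtract the first output from the second and divide by $a$. For fixed $a$, this approximates the difference quotient $(\Psi(\ell-a\ell_i^{-1}e_{i+1})-\Psi(\ell))/a$ arbitrarily well. Then let $a\to0$.

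For $k_1,\dots,k_{m-1}\geq1$, the function $D_1^{k_1}\cdots D_{m-1}^{k_{m-1}}(1/\ell_m)$ is a positive multiple of
\[
 \ell_m^{-1}\prod_{i=1}^{m-1}t_i^{k_i},\qquad t_i=(\ell_i\ell_{i+1})^{-1}.
\]
So $\mathcal S$ contains the product of the positive function $\ell_m^{-1}t_1\cdots t_{m-1}$ with every polynomial in $t_1,\dots,t_{m-1}$. Since $\ell_1$ is constant on $\mathcal L$, the $t_i$ separate its points. The Stone--Weierstrass theorem completes the proof.
\end{proof}

\end{document}
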